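\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon_{\mathcal{T}}}

\begin{document}

\begin{frontmatter}

\title{Sharp error estimates for the HJB-POD method\\ on a tree structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The HJB-POD method of Alla and Saluzzi solves a finite horizon control problem on a tree of reduced trajectories, with a basis extracted from the nodes of the full tree. Their error estimate is linear in the norm of the neglected singular values, which can grow exponentially with the number $N$ of time steps.

We study the same method: a finite control set, explicit Euler steps and one snapshot for each control sequence. Under their regularity assumptions, we bound the error at the nodes of the tree in terms of the \emph{logarithm} of the first neglected singular value $\sigma_{\ell+1}$. For a fixed number of controls, the method is of first order as long as $\log\sigma_{\ell+1}\le C(N\log N)^{2/3}$, and this threshold is optimal in the worst case. If the dynamics is also analytic, a relative POD tolerance $\exp(-C\log^2N)$ is enough, and so is a rank $\exp(C\log^2N)$. The constants in the reduction error depend on bounds for the data and their derivatives, but not otherwise on the dimension.
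\end{abstract}

\begin{keyword}
Optimal control \sep Hamilton-Jacobi-Bellman equation \sep Proper Orthogonal Decomposition \sep Tree structure \sep Sharp error estimates
\MSC[2020] 49L20 \sep 49M25 \sep 65L70
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Dynamic programming produces feedback controls from the solution of a Hamilton-Jacobi-Bellman (HJB) equation posed on the state space. When the state comes from a discretized PDE, that space is far too large for a grid. One remedy is to project the dynamics by Proper Orthogonal Decomposition (POD), as proposed in \cite{KVX04} and analyzed in \cite{AFV17}. Another is the tree structure algorithm of \cite{AFS19,SAF22}, which replaces the grid by the tree of all discrete trajectories leaving the initial state.

Alla and Saluzzi \cite{AS20} combined the two ideas by using the nodes of the tree as snapshots. Let $v$ be the value function, $V^\ell$ its approximation with $\ell$ basis functions, and $\sigma_1\ge\sigma_2\ge\dots$ the singular values of the snapshot matrix. Their main result \cite[Theorem 5.1]{AS20} has the form
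\begin{equation}\label{old}
|v-V^\ell|\le C\Big(\Delta t+\Big(\sum_{i>\ell}\sigma_i^2\Big)^{1/2}\Big).
\end{equation}
Kirsten and Saluzzi \cite{KS23} later gave error bounds for a multilinear variant with empirical interpolation and semi-implicit time steps. For infinite horizon problems on a grid, de Frutos, Garc\'ia-Archilla and Novo \cite{FGN23} used time derivatives as snapshots and obtained bounds in terms of the tail of the eigenvalues. The expected projection error for random snapshots is estimated in \cite{DKS23}. The recent papers \cite{AM26,FN26} improve the time and grid errors of finite horizon schemes without reduction. To our knowledge, the dependence on the singular values in \eqref{old} has not been improved.

This dependence is the weak point of \eqref{old}. With $M$ controls and $N$ steps there are more than $M^N$ snapshots. For fixed $\ell$ the right hand side can then grow like $M^{N/2}$, up to powers of $N$. However, the nodes are strongly related to each other: if one of them is far from the POD space, so are exponentially many others. We make this observation quantitative and obtain three results.

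\begin{enumerate}
\item Under the assumptions behind \eqref{old}, at every node of the tree
\begin{equation}\label{new}
|v-V^\ell|\le C\Big(\Delta t+\min\Big\{\sigma_{\ell+1},\ \frac{\delta^3}{(1+\log_M(1/\delta))^2}\Big\}\Big),
\end{equation}
where $\delta=\min\{1,N^{-1}\log_M(MN+\sigma_{\ell+1})\}$. To give first order, \eqref{old} needs a tail of size $O(\Delta t)$. For fixed $M$, \eqref{new} gives first order even when $\sigma_{\ell+1}=\exp(C(N\log N)^{2/3})$. For dynamics of class $C^{p-1,1}$, the exponents $3$ and $2$ in the reduction error become $p+1$ and $p$ (Theorem \ref{teo:main}).
\item This is optimal up to a constant factor, for every $p$, every $M\ge2$, every $N\ge 8$ and every prescribed bound $\varsigma\ge MN$ on $\sigma_{\ell+1}$. A bound on the whole tail would not give more (Proposition \ref{prop:low}).
\item For analytic dynamics, the error is controlled by the normalized quantity $M^{-N/2}\sigma_{\ell+1}$ (Theorem \ref{teo:an}). For $M\le N$, the reduction error is $O(\Delta t)$ if the neglected fraction of the energy is $\exp(-C\log^2N)$, or if $\ell\ge\exp(C\log^2N)$, with $C$ large enough (Corollary \ref{cor:an}). The order $\log^2N$ in the energy tolerance is optimal (Section \ref{sec:ex2}).
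\end{enumerate}

Like the theorem in \cite{AS20}, these results concern explicit Euler steps and Galerkin projection without empirical interpolation. Their constants depend on the Lipschitz constant of the dynamics, hence on the mesh in PDE applications. We measure the error at the nodes, whereas \cite{AS20} fixes the initial state and varies the initial time. Remark \ref{rmk:sup} compares the two.

Several ingredients are borrowed. Lemma \ref{lem:stab} is the stability argument of \cite{AS20}. POD bounds that are linear in $\sigma_{\ell+1}$ appear in \cite{KO18,P17}. Averaging over Hamming spheres is the symmetrization of Minsky and Papert \cite{MP69}, and the extrapolation that follows is in the spirit of Remez inequalities for smooth functions \cite{Y13}. In the analytic case we use a variant of the noise operator on product spaces \cite{OD14}, continued to complex parameters as in work on population recovery \cite{DOS20}, and the classical chain of discs (see \cite{T20}).

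Section \ref{sec:ocp} introduces the control problem and the tree, and Section \ref{sec:pod} the reduced method. The estimates are proved in Section \ref{sec:err}. Section \ref{sec:ex} shows that they are sharp, and Section \ref{sec:con} lists some open questions.

\section{The optimal control problem}\label{sec:ocp}

Let $U$ be a finite set of $M\ge2$ controls. As in the analysis of \cite{AS20}, the discretization of the control set is regarded as part of the model. Given continuous functions $f,L,g$ and $\lambda\ge0$, consider
\[
\dot y(s)=f(y(s),u(s),s),\quad s\in(t,T],\qquad y(t)=x\in\R^d,
\]
and the value function
\[
v(x,t)=\inf_{u}\Big\{\int_t^TL(y(s),u(s),s)e^{-\lambda(s-t)}ds+g(y(T))e^{-\lambda(T-t)}\Big\},
\]
where $0\le t\le T$ and $u:[t,T]\to U$ is measurable. Norms of vectors are Euclidean, and derivatives are measured in the induced multilinear norms. We always assume
\begin{itemize}
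\item[(H)] $f,L,g$ are bounded by $M_f,M_L,M_g$, and are Lipschitz in the state with constants $L_f,L_L,L_g$, uniformly in the other variables.
\end{itemize}
The smoothness of the dynamics is described by an integer $p\ge1$:
\begin{itemize}
\item[(H$_p$)] for every $u\in U$, the map $(y,s)\mapsto f(y,u,s)$ is of class $C^{p-1}$ on $\R^d\times[0,T]$, its derivatives of order at most $p-1$ are bounded by $K$, and the one of order $p-1$ is $K$-Lipschitz.
\end{itemize}
Besides (H), the theorem in \cite{AS20} assumes semiconcavity:
\begin{itemize}
\item[(SC)] for all admissible arguments,
\begin{align*}
L(y+z,u,s+\tau)-2L(y,u,s)+L(y-z,u,s-\tau)&\le C_L(|z|^2+\tau^2),\\
|f(y+z,u,s+\tau)-2f(y,u,s)+f(y-z,u,s-\tau)|&\le C_f(|z|^2+\tau^2),\\
g(y+z)-2g(y)+g(y-z)&\le C_g|z|^2.
\end{align*}
\end{itemize}
Estimate \eqref{time} below, on which \eqref{old} also rests, uses in addition that $L$ is Lipschitz in time. We regard this as part of (SC).

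Conditions (H) and (SC) imply (H$_2$). Indeed, for each unit vector $e$ the function $e\cdot f(\cdot,u,\cdot)$ is both semiconcave and semiconvex, so its gradient is $C_f$-Lipschitz (see \cite[Section 3.3]{CS04}). Its space gradient is bounded by $L_f$ and its time derivative by $2M_f/T+C_fT$.

\subsection{Dynamic programming on a tree structure}

Let $\Delta t=T/N$ and $t_n=n\Delta t$. The discrete value function is given by $V^N=g$ and
\begin{equation}\label{dp}
V^n(y)=\min_{u\in U}\big\{\Delta t\,L(y,u,t_n)+e^{-\lambda\Delta t}V^{n+1}(y+\Delta t f(y,u,t_n))\big\}.
\end{equation}
Saluzzi, Alla and Falcone \cite[Theorems 3.2 and 3.7]{SAF22} proved that, under (H) and (SC), there is $\widehat C$ independent of $\Delta t$ such that
\begin{equation}\label{time}
|v(y,t_n)-V^n(y)|\le\widehat C\Delta t,\qquad y\in\R^d,\quad 0\le n\le N.
\end{equation}

Fix the initial state $x$ at time $0$. We label the nodes of the tree by words $w=w_1\cdots w_n\in U^n$, with $0\le n\le N$:
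\[
\zeta(\emptyset)=x,\qquad \zeta(wu)=\zeta(w)+\Delta t\,f(\zeta(w),u,t_n),\quad w\in U^n,\ u\in U.
\]
The recursion \eqref{dp} can be solved on these nodes without interpolation. We write $w|_j$ for the prefix of $w$ of length $j$. For $w\in U^N$, set
\[
J_n(w)=\Delta t\sum_{j=n}^{N-1}e^{-\lambda(t_j-t_n)}L(\zeta(w|_j),w_{j+1},t_j)+e^{-\lambda(T-t_n)}g(\zeta(w)).
\]
For $w'\in U^n$, the value $V^n(\zeta(w'))$ is the minimum of $J_n(w)$ over the words with $w|_n=w'$.

\section{HJB-POD method on a tree structure}\label{sec:pod}

We recall the steps of the method in the form analyzed in \cite{AS20}.

\paragraph{\bf Snapshots and basis functions}
The snapshot matrix $Y$ has one column $\zeta(w)$ for each word of length at most $N$, hence fewer than $2M^N$ columns. As in the POD functional of \cite[Section 4]{AS20}, a point reached by several words is counted once for each of them. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $Y$, continued by zeros. The columns of $\Psi\in\R^{d\times\ell}$ are its first $\ell$ left singular vectors. In practice $\ell$ is selected through the energy ratio
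\[
\mathcal E(\ell)=\sum_{i\le\ell}\sigma_i^2\Big/\sum_{i}\sigma_i^2 .
\]
Put $Q=I-\Psi\Psi^T$. Since $\|QY\|_2=\sigma_{\ell+1}$, any complex coefficients $c_w$ satisfy
\begin{equation}\label{key}
\Big|Q\sum_wc_w\zeta(w)\Big|\le\sigma_{\ell+1}\Big(\sum_w|c_w|^2\Big)^{1/2}.
\end{equation}

\paragraph{\bf Reduced tree and reduced value function}
Define
\[
f^\ell(y,u,s)=\Psi^Tf(\Psi y,u,s),\quad L^\ell(y,u,s)=L(\Psi y,u,s),\quad g^\ell(y)=g(\Psi y),
\]
and $x^\ell=\Psi^Tx$. With these data, the formulas of Section \ref{sec:ocp} define the nodes $\zeta^\ell(w)$, the costs $J_n^\ell(w)$ and the values $V^{n,\ell}$.

\paragraph{\bf Reduction error}
We will estimate
\[
E_\ell=\max_{0\le n\le N}\ \max_{w\in U^N}|J_n(w)-J_n^\ell(w)|.
\]
Taking minima gives
\begin{equation}\label{val}
|V^n(\zeta(w))-V^{n,\ell}(\zeta^\ell(w))|\le E_\ell,\qquad w\in U^n,\quad0\le n\le N.
\end{equation}
Moreover, a control sequence that is optimal on the reduced tree is $2E_\ell$-optimal on the full tree.

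\section{Error estimates for the HJB-POD method}\label{sec:err}

For $\sigma\ge0$ and $0<\delta\le1$, define the nondecreasing functions
\[
\delta(\sigma)=\min\Big\{1,\frac{\log_M(MN+\sigma)}N\Big\},\qquad
\omega_p(\delta)=\frac{\delta^{p+1}}{(1+\log_M(1/\delta))^p}.
\]

\begin{teo}\label{teo:main}
Assume {\rm(H)} and {\rm(H$_p$)}, and let $\delta=\delta(\sigma_{\ell+1})$. Then
\begin{equation}\label{main}
E_\ell\le C\min\{\sigma_{\ell+1},\,\omega_p(\delta)\},
\end{equation}
where $C$ depends only on $p$, $T$ and the constants in {\rm(H)} and {\rm(H$_p$)}. In particular, under {\rm(H)} and {\rm(SC)}, for all $0\le n\le N$ and $w\in U^n$,
\begin{equation}\label{main2}
|v(\zeta(w),t_n)-V^{n,\ell}(\zeta^\ell(w))|\le\widehat C\Delta t+C\min\{\sigma_{\ell+1},\,\omega_2(\delta)\}.
\end{equation}
\end{teo}

The second estimate requires analyticity near the tree:
\begin{itemize}
\item[(A)] there are $\rho,K>0$ such that, for every $u\in U$ and every $w\in U^n$ with $0\le n\le N$, the map $f(\cdot,u,\cdot)$ has a holomorphic extension, bounded by $K$, to the ball of radius $\rho$ in $\mathbb C^{d+1}$ centered at $(\zeta(w),t_n)$.
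\end{itemize}
This covers polynomial nonlinearities, such as those in the tests of \cite{AS20}, cut off away from a bounded region containing the tree.

\begin{teo}\label{teo:an}
Assume {\rm(H)} and {\rm(A)}. If $\sigma_{\ell+1}\le M^{N/2}e^{-\kappa}$ for some $\kappa>0$, then
\begin{equation}\label{an}
E_\ell\le C\exp\Big(-\frac{c\,\kappa}{\log(e+MN/\kappa)}\Big),
\end{equation}
where $C$ and $c\in(0,1]$ depend only on $T$ and the constants in {\rm(H)} and {\rm(A)}.
\end{teo}

In the proofs, $C$ may change from line to line, with the dependence stated in the corresponding theorem.

\subsection{Preliminary results}

Let $r_n=\max_{w\in U^n}|Q\zeta(w)|$ be the largest projection error on level $n$.

\begin{lem}\label{lem:stab}
Under {\rm(H)}, $E_\ell\le C\big(r_N+\Delta t\sum_{n<N}r_n\big)$.
\end{lem}

\begin{proof}
Fix $w\in U^N$ and put $e_j=|\Psi^T\zeta(w|_j)-\zeta^\ell(w|_j)|$. Then $e_0=0$,
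\[
|\zeta(w|_j)-\Psi\zeta^\ell(w|_j)|\le r_j+e_j,\qquad e_{j+1}\le e_j+\Delta t\,L_f(r_j+e_j).
\]
Gr\"onwall's lemma gives $e_j\le L_fe^{L_fT}\Delta t\sum_{i<N}r_i$. Finally,
\[
|J_n(w)-J^\ell_n(w)|\le L_L\Delta t\sum_{j<N}(r_j+e_j)+L_g(r_N+e_N).\qedhere
\]
\end{proof}

Next we show that a node depends smoothly on its word. To compare different levels, we add an idle letter $*$ and treat time as a state. Let $\overline U=U\cup\{*\}$ and, for $z=(y,s)$,
\[
F(z,u)=(f(y,u,s),1)\quad(u\in U),\qquad F(z,*)=0.
\]
For $a\in\overline U^n$ with $n\le N$, let $z(a)=z_n$, where $z_0=(x,0)$ and $z_i=z_{i-1}+\Delta tF(z_{i-1},a_i)$. If deleting the idle letters of $a$ leaves $w\in U^j$, then $z(a)=(\zeta(w),t_j)$. We write $\zeta(a)=\zeta(w)$.

Given $a,a'\in\overline U^n$ and $I\subset\{1,\dots,n\}$, let $a^I$ be the word equal to $a'$ on $I$ and to $a$ elsewhere. The mixed difference of a function $G$ of words on a set $S$ of positions is
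\[
D_SG(a,a')=\sum_{I\subset S}(-1)^{|S\setminus I|}G(a^I).
\]

\begin{lem}\label{lem:mix}
The following bounds hold uniformly in $n\le N$, $a$, $a'$ and $S$.
\begin{itemize}
\item[(i)] Assume {\rm(H)} and {\rm(H$_p$)}. For $u\in U$, let $G_u(a)=f(y,u,s)$, where $(y,s)=z(a)$. If $|S|=p$, then $|D_SG_u|\le CN^{-p}$.
\item[(ii)] Assume {\rm(H)} and {\rm(A)}. There are $C$ and $R$ such that, for every $k=|S|\ge1$, we have $|D_S\zeta|\le C(Rk/N)^k$.
\end{itemize}
\end{lem}

\begin{proof}
Introduce parameters $\theta=(\theta_i)_{i\in S}$, put $\theta_i=0$ for $i\notin S$, and define
\begin{equation}\label{relax}
z_i(\theta)=z_{i-1}(\theta)+\Delta t\big[(1-\theta_i)F(z_{i-1}(\theta),a_i)+\theta_iF(z_{i-1}(\theta),a_i')\big],
\end{equation}
with $z_0=(x,0)$. At the indicator vector of $I$ we have $z_n=z(a^I)$. For a smooth function $H$, the mixed difference of $H\circ z$ is therefore
\begin{equation}\label{int}
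\int_{[0,1]^S}\partial_S[H(z_n(\theta))]\,d\theta,\qquad\partial_S=\prod_{i\in S}\partial_{\theta_i}.
\end{equation}

(i) By a slight contraction of the time interval and mollification, we may suppose that $f$ is smooth, with derivatives up to order $p$ bounded by $K$. The chain rule reads
\begin{equation}\label{chain}
\partial_A[H(z)]=\sum_\pi D^{|\pi|}H(z)\big[(\partial_Bz)_{B\in\pi}\big],
\end{equation}
where $\pi$ runs over the partitions of $A$. We prove by induction on $|A|$ that $|\partial_Az_i|\le C\Delta t^{|A|}$ for all $i$ and all nonempty $A\subset S$.

If $i\in A$, then $z_{i-1}$ does not depend on $\theta_i$, and
\[
\partial_Az_i=\Delta t\,\partial_{A\setminus\{i\}}\big[F(z_{i-1},a_i')-F(z_{i-1},a_i)\big].
\]
This is $O(\Delta t^{|A|})$, by the boundedness of $F$ if $|A|=1$, and by \eqref{chain} and the induction hypothesis otherwise. If $i\notin A$, we separate the partition with one block in \eqref{chain} and get
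\[
|\partial_Az_i|\le(1+K\Delta t)|\partial_Az_{i-1}|+C\Delta t^{|A|+1}.
\]
Gr\"onwall's lemma completes the induction. Now apply \eqref{int} and \eqref{chain} with $H=f(\cdot,u,\cdot)$.

(ii) Each $z_{i-1}(0)$ is a node of the tree, together with its time. In step $i$ of \eqref{relax} we use the holomorphic extension around that point. There $|F|\le K_1:=K+1$, and by Cauchy's estimate $F$ has Lipschitz constant $L_1=2K_1/\rho$ on the ball of radius $\rho/2$. Let the $\theta_i$ be complex with $|\theta_i|\le\vartheta$, and put $e_i=|z_i(\theta)-z_i(0)|$. As long as $e_{i-1}\le\rho/2$,
\[
e_i\le(1+L_1\Delta t)e_{i-1}+2K_1\Delta t|\theta_i|.
\]
Choose $\vartheta=c_0N/k$ with $c_0=\rho e^{-L_1T}/(4K_1T)$. By induction, $e_i\le2K_1k\Delta t\,\vartheta e^{L_1T}=\rho/2$ for all $i$. Hence $z_n$ is holomorphic on this polydisc.

If $\vartheta\ge2$, we use \eqref{int} and Cauchy's estimate on polydiscs of radius $\vartheta/2$ centered in $[0,1]^S$. This gives $|D_S\zeta|\le(\rho/2)(2/\vartheta)^k$. If $\vartheta<2$, we use $|\zeta-x|\le TM_f$, which gives $|D_S\zeta|\le2^kTM_f\le TM_f(4/\vartheta)^k$. So (ii) holds with $R=4/c_0$.
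\end{proof}

We write $\Delta^pb_j$ for the $p$-th forward difference of a sequence $(b_j)$.

\begin{lem}\label{lem:ext}
Let $k\ge1$ and $b_0,\dots,b_{pk}\in\R^d$. If $|\Delta^pb_j|\le\eta$ for $0\le j\le pk-p$, then
\[
|Qb_0|\le2^p\max_{1\le i\le p}|Qb_{ik}|+k^p\eta .
\]
\end{lem}

\begin{proof}
The shift operator $X$ satisfies $(X^k-1)^p=(1+X+\dots+X^{k-1})^p(X-1)^p$. Hence $|\sum_{i=0}^p(-1)^{i}\binom pib_{ik}|\le k^p\eta$. Apply $Q$ and isolate the term $i=0$.
\end{proof}

\subsection{Dynamics of finite smoothness}

By \eqref{key}, an average of many nodes is very close to the POD space. We recover individual velocities from such averages by extrapolation. We then integrate the velocities along short paths in the tree, which gains one more power of $\delta$.

\begin{proof}[Proof of Theorem \ref{teo:main}]
Write $\sigma=\sigma_{\ell+1}$. By \eqref{key} we have $r_n\le\sigma$, so Lemma \ref{lem:stab} gives $E_\ell\le C\sigma$. For the second bound, set
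\[
m=\lceil2(p+2)\delta N\rceil,\quad n_0=4p^2m,\quad n_1=m+n_0\delta^{-1/2},\quad\Lambda=1+\log_M(1/\delta).
\]
Since $\delta N\ge1$, we have $m\le(2p+5)\delta N$ and $n_1\le C\delta^{1/2}N$. So there is $\delta_p\in(0,1)$, depending only on $p$, such that
\[
(p+1)n_0\le N\quad\text{and}\quad n_1\le N\qquad\text{whenever }\delta\le\delta_p.
\]
If $\delta>\delta_p$, then $\omega_p(\delta)\ge\delta_p^{p+1}(1+\log_2(1/\delta_p))^{-p}$, and the trivial bound $E_\ell\le2(TM_L+M_g)$ suffices.

Assume from now on that $\delta\le\delta_p$. Then $M^{\delta N}=MN+\sigma$, and therefore
\begin{equation}\label{m}
\sigma M^{-m/2}\le N^{-p-1},\qquad\Lambda\le\log_M(MN)\le\delta N\le m .
\end{equation}
In particular $N^{-p-1}\le\omega_p(\delta)$. For $n<N$, define
\[
q_n=\max_{w\in U^n,\ u\in U}|Qf(\zeta(w),u,t_n)|.
\]

\medskip\noindent\emph{Step 1: velocities on the levels $n_0\le n<N$.} We claim that
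\begin{equation}\label{q1}
q_n\le C(\delta/\Lambda_n)^p,\qquad\Lambda_n=1+\tfrac12\log_M(n/m).
\end{equation}
Let $k=\lceil m/\Lambda_n\rceil$. Since $1\le\Lambda_n\le\log_M(MN)\le m$, we have $k\le m$ and $k\le2m/\Lambda_n$. In particular $pk\le n$.

Fix $w\in U^n$ and $u\in U$. Let $\Sigma_j$ be the set of words in $U^n$ that differ from $w$ in exactly $j$ positions, and let
\[
b_j=\frac1{|\Sigma_j|}\sum_{a\in\Sigma_j}G_u(a)=\frac1{\Delta t\,|\Sigma_j|}\sum_{a\in\Sigma_j}\big(\zeta(au)-\zeta(a)\big).
\]
Thus $b_0=f(\zeta(w),u,t_n)$. For $k\le j\le pk$, using $n/m\ge4p^2$,
\[
|\Sigma_j|=\binom nj(M-1)^j\ge\Big(\frac{Mn}{2pm}\Big)^j\ge\big(M\sqrt{n/m}\big)^k=M^{k\Lambda_n}\ge M^m.
\]
From \eqref{key} and \eqref{m} we obtain
\begin{equation}\label{avg}
|Qb_j|\le\frac{\sqrt2\,\sigma}{\Delta t\,|\Sigma_j|^{1/2}}\le CN^{-p},\qquad k\le j\le pk.
\end{equation}

We now bound $\Delta^pb_j$ for $j+p\le n$. Choose uniformly at random two disjoint sets of positions $A$ and $S$, with $|A|=j$ and $|S|=p$. Independently, choose $w'$ uniformly among the words that differ from $w$ in every position. Let $w^I$ equal $w'$ on $I$ and $w$ elsewhere. If $I$ is a uniformly chosen subset of $S$ of size $i$, then $w^{A\cup I}$ is uniformly distributed on $\Sigma_{j+i}$. Hence
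\[
\E\,D_SG_u(w^A,w')=\sum_{i=0}^p(-1)^{p-i}\binom pib_{j+i}=\Delta^pb_j.
\]
Lemma \ref{lem:mix}(i) gives $|\Delta^pb_j|\le CN^{-p}$. Together with \eqref{avg} and Lemma \ref{lem:ext}, this yields $|Qb_0|\le C(k/N)^p$, which proves \eqref{q1}.

\medskip\noindent\emph{Step 2: velocities on the levels $n<n_0$.} These levels have too few nodes for Step 1, so we extrapolate backward in time. Fix $w\in U^n$ and $u\in U$. Let $u^j$ be the word made of $j$ copies of $u$, and put $b_j=G_u(wu^j)$ for $0\le j\le pn_0$. All these words have length less than $N$.

The difference $\Delta^pb_j$ equals $D_SG_u(wu^j{*}^p,wu^{j+p})$, where $S$ consists of the last $p$ positions. It is therefore $O(N^{-p})$. By \eqref{q1}, $|Qb_{in_0}|\le C\delta^p$ for $1\le i\le p$. Lemma \ref{lem:ext} with $k=n_0$ gives $|Qb_0|\le C\delta^p$. Combining the two steps,
\begin{equation}\label{q2}
q_n\le C\delta^p\qquad\text{for all }n<N.
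\end{equation}

\medskip\noindent\emph{Step 3: from velocities to nodes.} Let $w\in U^n$ and $n'=\max\{n-m,0\}$. The prefix $w|_{n'}$ has $M^m$ descendants on level $n'+m\le N$. By \eqref{key}, the average $\bar\zeta$ of these nodes satisfies $|Q\bar\zeta|\le\sigma M^{-m/2}$. Each of them is joined to $\zeta(w)$, through $\zeta(w|_{n'})$, by at most $2m$ edges. Along an edge between levels $j$ and $j+1$, the vector $Q\zeta$ changes by at most $\Delta t\,q_j$. Hence
\begin{equation}\label{r}
r_n\le N^{-p-1}+2m\Delta t\max_{n'\le j<N}q_j .
\end{equation}
With \eqref{q2} this gives
\begin{equation}\label{r1}
r_n\le C\delta^{p+1},\qquad0\le n\le N.
\end{equation}
If $n\ge n_1$, every $j$ in \eqref{r} satisfies $j\ge n_0\delta^{-1/2}$, and so $\Lambda_j\ge\Lambda/4$. Then \eqref{q1} gives the better bound $r_n\le C\omega_p(\delta)$. This applies in particular to $n=N$. The levels $n<n_1$ contribute
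\[
\Delta t\sum_{n<n_1}r_n\le C\delta^{p+3/2}\le C\omega_p(\delta),
\]
because $\delta^{1/2}\Lambda^p\le\delta^{1/2}(1+\log_2(1/\delta))^p$ is bounded on $(0,1]$.

Lemma \ref{lem:stab} now proves \eqref{main}. Since (H) and (SC) imply (H$_2$), estimate \eqref{main2} follows from \eqref{time}, \eqref{val} and \eqref{main}.
\end{proof}

\begin{rmk}[Thresholds]\label{rmk:thr}
Fix $M$ and let $N\to\infty$. By the definitions, $\omega_p(\delta(\sigma))\to0$ if and only if $\log(1+\sigma)=o(N)$. Likewise,
\[
\omega_p(\delta(\sigma))=O(\Delta t)\quad\Longleftrightarrow\quad\log(1+\sigma)=O\big((N\log N)^{p/(p+1)}\big).
\]
By Proposition \ref{prop:low}, neither condition can be relaxed over the class of problems considered.
\end{rmk}

\begin{rmk}[Varying the initial time]\label{rmk:sup}
The left hand side in \cite{AS20} is $\sup_s|v(x,s)-V^\ell(x^\ell,s)|$, where $V^\ell$ is extended between grid times by one shortened Euler step. The proof there needs the trajectories leaving $x$ at later times to lie in the tree. At grid times this holds if $f$ is autonomous. In that case, under (H) and (SC), we obtain
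\[
\sup_{0\le s\le T}|v(x,s)-V^\ell(x^\ell,s)|\le C\big(\Delta t+\min\{\sigma_{\ell+1},\delta^3\}\big),
\]
with $C$ depending also on $\widehat C$ and $\lambda$. Indeed, the proof of Lemma \ref{lem:stab} gives $|V^n(x)-V^{n,\ell}(x^\ell)|\le C\max_jr_j$. We use $r_j\le\sigma_{\ell+1}$ and \eqref{r1}, or boundedness if $\delta>\delta_2$, and then \eqref{time}. Within a time step both functions vary by $O(\Delta t)$.

For nonautonomous $f$ no such bound is possible, which is why we work at the nodes. Take $f=(1,\sin(s-y_1))$, $L=0$, $g=\sin y_2$, $x=0$, $T=1$, $\lambda=0$ and $\ell=1$. Then $\sigma_2=0$ and $V^\ell\equiv0$, but $v(0,s)=\sin((1-s)\sin s)$.
\end{rmk}

\begin{rmk}[Pruned snapshots]
Suppose that the snapshot tree is pruned with tolerance $\ep$. Each word $w\in U^n$ then leads to a retained node $\tilde\zeta(w)$, with $\tilde\zeta(\emptyset)=x$ and
\[
|\tilde\zeta(wu)-\tilde\zeta(w)-\Delta tf(\tilde\zeta(w),u,t_n)|\le\ep.
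\]
Take the $\tilde\zeta(w)$ as columns of $Y$. This amounts to weighting each retained node in the POD functional by the number of paths that reach it. Gr\"onwall's lemma gives $|\tilde\zeta(w)-\zeta(w)|\le C\ep/\Delta t$. Hence the quotient $(\tilde\zeta(wu)-\tilde\zeta(w))/\Delta t$ is also within $C\ep/\Delta t$ of $G_u(w)$. Each use of \eqref{key} in the proof acquires this additive error, and nothing else changes. So \eqref{main} holds with the extra term $C\ep/\Delta t$, which is $O(\Delta t)$ for the usual choice $\ep=\Delta t^2$.
\end{rmk}

\subsection{Analytic dynamics}

Here we connect a given node to the average of all leaves by a polynomial curve, and continue analytically along it.

\begin{proof}[Proof of Theorem \ref{teo:an}]
By Lemma \ref{lem:stab}, it suffices to bound $|Q\zeta(w)|$ for a fixed $w\in U^n$. Let $a'=w{*}^{N-n}\in\overline U^N$, and let $\nu$ be the uniform probability on $U$, with $\nu(*)=0$. For $\alpha\in\mathbb C$, define
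\[
\mu_i^\alpha=\nu+\alpha(\mathbf 1_{a_i'}-\nu),\qquad
\phi(\alpha)=\sum_{a\in\overline U^N}\zeta(a)\prod_{i=1}^N\mu_i^\alpha(a_i).
\]
Then $\phi$ is a polynomial and $\phi(1)=\zeta(w)$.

\medskip\noindent\emph{Step 1: $Q\phi$ is small near $0$.} Write $\phi(\alpha)$ as a combination of the columns of $Y$. For $w'\in U^n$ and $w''\in U^{N-n-j}$, the coefficient of $\zeta(w'w'')$ is
\[
\binom{N-n}j\alpha^j\Big(\frac{1-\alpha}M\Big)^{N-n-j}\prod_{i\le n}\mu_i^\alpha(w_i').
\]
For $i\le n$ we have $\sum_{u\in U}|\mu_i^\alpha(u)|^2=(1+(M-1)|\alpha|^2)/M$. The sum of the squared moduli of all the coefficients is therefore
\begin{align*}
&M^{-N}\big(1+(M-1)|\alpha|^2\big)^n\sum_{j=0}^{N-n}\Big[\binom{N-n}j(\sqrt M|\alpha|)^j|1-\alpha|^{N-n-j}\Big]^2\\
&\qquad\le M^{-N}\big(1+2\sqrt M|\alpha|\big)^{2N}.
\end{align*}
By \eqref{key},
\begin{equation}\label{small}
|Q\phi(\alpha)|\le\exp\big(-\kappa+2\sqrt MN|\alpha|\big).
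\end{equation}

\medskip\noindent\emph{Step 2: $Q\phi$ is bounded near $[0,1]$.} For $\alpha\in[0,1]$ and $1\le k\le N$, differentiation of the product gives
\[
\frac{\phi^{(k)}(\alpha)}{k!}=\sum_{|S|=k}\E\,D_S\zeta(a,a').
\]
In each term the letters $a_i$ are independent, with law $\nu$ for $i\in S$ and law $\mu_i^\alpha$ for $i\notin S$. By Lemma \ref{lem:mix}(ii),
\[
\frac{|\phi^{(k)}(\alpha)|}{k!}\le C\binom Nk\Big(\frac{Rk}N\Big)^k\le C(eR)^k.
\]
Also $|Q\phi(\alpha)|\le|Q\phi(0)|+2TM_f\le1+2TM_f$ on $[0,1]$. Put $\eta=1/(2eR)$. Summing the Taylor series, we find a constant $C_1\ge1$ such that $|Q\phi|\le C_1$ within distance $\eta$ of $[0,1]$.

\medskip\noindent\emph{Step 3: continuation.} Let $\xi\in\R^d$ be a unit vector and $\psi=\xi\cdot Q\phi/C_1$. Then $|\psi|\le1$ within distance $\eta$ of $[0,1]$. By \eqref{small}, $|\psi|\le e^{-\kappa/2}$ for
\[
|\alpha|\le\alpha_0:=\min\big\{\eta/2,\ \kappa/(4\sqrt MN)\big\}.
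\]
Hadamard's three circles theorem, with radii $\alpha_0,\eta/2,\eta$, gives $|\psi|\le e^{-\gamma\kappa/2}$ for $|\alpha|\le\eta/2$, where
\[
\gamma=\frac{\log2}{\log(\eta/\alpha_0)}\ge\frac{1}{C\log(e+MN/\kappa)}.
\]
Suppose that $|\psi|\le\epsilon\le1$ on a disc of radius $\eta/2$ centered in $[0,1]$. Move the center by at most $\eta/4$ within $[0,1]$. The same theorem, with radii $\eta/4,\eta/2,\eta$, gives $|\psi|\le\epsilon^{1/2}$ on the disc of radius $\eta/2$ around the new center. After $j=\lceil4/\eta\rceil$ moves we reach $1$, so $|\psi(1)|\le\exp(-2^{-j-1}\gamma\kappa)$. Since $\xi$ is arbitrary, \eqref{an} follows.
\end{proof}

\begin{cor}\label{cor:an}
Assume {\rm(H)}, {\rm(A)} and $M\le N$. There are constants $C$ and $K_*$ such that $E_\ell\le C\Delta t$ under either of the conditions
\[
\text{\rm(a)}\quad1-\mathcal E(\ell)\le\exp(-K_*\log^2N),\qquad\quad\text{\rm(b)}\quad\ell\ge\exp(K_*\log^2N).
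\]
They depend only on $T$, the constants in {\rm(H)} and {\rm(A)} and, in case {\rm(a)}, on $|x|$. If {\rm(SC)} also holds, the left hand side of \eqref{main2} is at most $(\widehat C+C)\Delta t$.
\end{cor}

\begin{proof}
Since $E_\ell$ is bounded, we may suppose that $N$ is large. Let $\kappa=(3/c)\log^2N$, with $c$ as in \eqref{an}. Then $\log(e+MN/\kappa)\le3\log N$. By Theorem \ref{teo:an}, it is enough to prove that $\sigma_{\ell+1}^2\le M^Ne^{-2\kappa}$. In case (a) this follows from
\[
\sigma_{\ell+1}^2\le(1-\mathcal E(\ell))\|Y\|_F^2\le2M^N(|x|+TM_f)^2(1-\mathcal E(\ell)).
\]

In case (b) we use the Hoeffding decomposition (see \cite[Section 8.3]{OD14}). Give $U^n$ the uniform probability, and let $\E_i$ average over the $i$-th letter. The functions
\[
\zeta_A=\prod_{i\in A}(I-\E_i)\prod_{i\notin A}\E_i\,\zeta,\qquad A\subset\{1,\dots,n\},
\]
are orthogonal in $L^2(U^n;\R^d)$, and their sum is $\zeta$. Moreover, $\sum_{A\supset S}\zeta_A=\prod_{i\in S}(I-\E_i)\zeta$ is an average of mixed differences $D_S\zeta$. By Lemma \ref{lem:mix}(ii),
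\[
\Big\|\sum_{|A|\ge k}\zeta_A\Big\|_{L^2}^2\le\sum_{|S|=k}\Big\|\sum_{A\supset S}\zeta_A\Big\|_{L^2}^2\le C\binom Nk\Big(\frac{Rk}N\Big)^{2k}\le C\Big(\frac{eR^2k}N\Big)^k.
\]
The values of $\sum_{|A|<k}\zeta_A$ span a space of dimension at most $\sum_{j<k}\binom nj(M-1)^j\le(MN)^{k-1}$. Collecting the $N+1$ levels, we obtain an approximation of $Y$ of rank at most $(MN)^k$. Hence
\[
\sigma_{\ell+1}^2\le CM^N(eR^2k/N)^k\qquad\text{if }\ell\ge(MN)^k.
\]
Take $k=\lceil(12/c)\log N\rceil$. For large $N$ the right hand side is at most $M^NN^{-k/2}\le M^Ne^{-2\kappa}$. Finally, $(MN)^k\le N^{2k}\le\exp(K_*\log^2N)$ for a suitable $K_*$.
\end{proof}

\section{Examples and sharpness of the estimates}\label{sec:ex}

In both examples $d=2$, $\ell=1$, $T=1$, $\lambda=0$ and $x=0$. The control set $U\subset\R$ is symmetric, and
\begin{equation}\label{ex}
f(y,u,s)=(u,\chi(y_1,s)),\qquad g(y)=-\sin y_2,
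\end{equation}
where $\chi$ is even in $y_1$. This is a variant of Test 1 in \cite{AFS19}. Replacing $w$ by $-w$ changes the sign of the first component $\zeta_1(w)$ and preserves the second component $\zeta_2(w)$. So $YY^T$ is diagonal. If
\begin{equation}\label{diag}
\sum_w\zeta_2(w)^2<\sum_w\zeta_1(w)^2,
\end{equation}
then $\Psi=\pm(1,0)^T$, $\sigma_2^2=\sum_w\zeta_2(w)^2$ and $g^\ell=0$. Note that here $\sigma_2$ is also the whole tail in \eqref{old}.

\subsection{Example 1: dynamics of finite smoothness}

\begin{prop}\label{prop:low}
Let $p\ge1$, $M\ge2$, $N\ge8$ and $\varsigma\ge MN$. There is a problem of the form \eqref{ex} with $M$ controls such that $\sigma_2\le\varsigma$ and
\begin{align*}
V^{0,\ell}(x^\ell)-V^0(x)&\ge c_p\,\omega_p(\delta(\varsigma)),\\
V^{0,\ell}(x^\ell)-v(x,0)&\ge\tfrac12\Delta t+c_p\,\omega_p(\delta(\varsigma)),
\end{align*}
where $c_p=200^{-p}/400$. It satisfies {\rm(H)}, {\rm(H$_p$)} and, if $p\ge2$, {\rm(SC)}, with constants depending only on $p$.
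\end{prop}

\begin{proof}
Let $U$ consist of $\pm1$ and a symmetric set of $M-2$ points in $[-\frac12,\frac12]$. Write $\delta=\delta(\varsigma)$ and $\Lambda=1+\log_M(1/\delta)$, and set
\[
\xi=\frac{\delta N}{100\Lambda},\qquad m=\Big\lceil\frac{\delta N}{100}\Big\rceil,\qquad\epsilon=\frac{\lceil\xi\rceil}{2N},\qquad\tau=\frac{m+1}N.
\]
Then $2\epsilon\le\tau\le\frac12$. Fix a smooth even function $\beta:\R\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Take $L(y,u,s)=-s$ and
\[
\chi(y_1,s)=\epsilon^p\,\beta\Big(\frac{1-s}\tau\Big)\Big[\beta\Big(\frac{y_1-s}\epsilon\Big)+\beta\Big(\frac{y_1+s}\epsilon\Big)\Big].
\]
The derivatives of $\chi$ up to order $p$ are bounded in terms of $p$, which gives the regularity claims. Along every exact or discrete trajectory from $x$, we have $0\le y_2\le2\epsilon^p\tau\le\frac12$.

We count the nodes with $\zeta_2\ne0$. If $\chi$ does not vanish at a node of level $j$, then $j\ge N-m$ and $t_j-|\zeta_1|<\epsilon$. Each letter other than $1$ adds at least $1/(2N)$ to $t_j-\zeta_1$, and each letter other than $-1$ adds at least as much to $t_j+\zeta_1$. So if $\zeta_2(w)\ne0$, then $w$ has more than $N-m$ letters, and its first $N-m$ letters differ from $1\cdots1$ or from $(-1)\cdots(-1)$ in at most $\xi$ positions. There are at most $4BM^m$ such words, where
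\[
B=\sum_{i\le\xi}\binom NiM^i\le\Big(\frac{eMN}\xi\Big)^\xi .
\]
Since
\[
\log_M(eMN/\xi)=\Lambda+\log_M\Lambda+\log_M(100e)\le11\Lambda,
\]
we have $B\le M^{0.11\delta N}$. It follows that
\[
\sum_w\zeta_2(w)^2\le BM^m\le M^{1+\delta N/8}.
\]
The leaves alone give $\sum_w\zeta_1(w)^2\ge2M^{N-1}/N$, which exceeds $M^{1+N/8}$ for $N\ge8$. Thus \eqref{diag} holds. Since $M^{\delta N}\le2\varsigma$, we also get $\sigma_2^2\le M(2\varsigma)^{1/8}\le\varsigma^2$.

The running cost contributes $-\frac12$ to the exact problem and $-\frac12+\frac12\Delta t$ to both discrete problems. As $g^\ell=0$, we have $V^{0,\ell}(x^\ell)=-\frac12+\frac12\Delta t$. In the full model, the control $u\equiv1$ gives $y_1=s$. Both the exact and the discrete trajectory then end with $y_2\ge\epsilon^pm/(2N)$. Their final cost is therefore at most
\[
-\frac{\epsilon^pm}{4N}\le-\Big(\frac\delta{200\Lambda}\Big)^p\frac\delta{400}=-c_p\,\omega_p(\delta).
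\]
This proves both inequalities.
\end{proof}

\subsection{Example 2: analytic dynamics}\label{sec:ex2}

The next result shows that, for two controls, the exponent in \eqref{an} has the right order.

\begin{prop}
Let $k$ be an integer with $1\le k\le N/3$, and let $\kappa=\frac k2\log(N/k)$. In \eqref{ex} take $U=\{-1,1\}$, $L=0$ and $\chi=(\frac12\sin y_1)^{2k}$. Then {\rm(H)}, {\rm(SC)} and {\rm(A)} hold with absolute constants,
\[
\sigma_2\le2^{N/2}e^{-\kappa},\qquad1-\mathcal E(1)\le2N(k/N)^{2k},
\]
and
\[
V^{0,\ell}(x^\ell)-V^0(x)\ge\frac{25^{-k}}6\ge\frac16\exp\Big(-\frac{20\,\kappa}{\log(e+2N/\kappa)}\Big).
\]
\end{prop}

\begin{proof}
We have $|\sin z|<2$ on the strip $|\operatorname{Im}z|\le1$, so $|\chi|\le1$ there. This gives the three assumptions.

For a uniformly random word of length at most $N$, the moment bound for sums of independent signs gives $\E\,\zeta_1^{4k}\le(4k/N)^{2k}$. Hence $\E\,\chi^2\le(k/N)^{2k}$, and by Minkowski's inequality $\E\,\zeta_2^2\le(k/N)^{2k}$ on every level. Since $(k/N)^k$ decreases for $1\le k\le N/3$,
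\[
\sum_w\zeta_2(w)^2\le2^{N+1}(k/N)^{2k}\le\frac{2^{N+1}}{N^2}<\frac{2^N}N\le\sum_w\zeta_1(w)^2.
\]
This proves \eqref{diag} and the bounds on $\sigma_2$ and $\mathcal E(1)$.

Along $u\equiv1$ we have $\chi\ge25^{-k}$ whenever $t_j\ge\frac12$, that is, for at least $N/3$ steps. Hence $V^0(x)\le-25^{-k}/6$, while $V^{0,\ell}=0$. Finally, $e+2N/\kappa\le(N/k)^3$, so $k\le6\kappa/\log(e+2N/\kappa)$, and $6\log25<20$.
\end{proof}

Two choices of $k$ are instructive. For $k=1$ the problem does not depend on $N$, and $1-\mathcal E(1)\le2/N$. Any fixed energy criterion, such as $\mathcal E(\ell)\ge0.999$, then accepts $\ell=1$ for large $N$, although the error stays above $1/150$.

For $k=\lceil\frac14\log N\rceil$ and large $N$, we get $1-\mathcal E(1)\le\exp(-\frac14\log^2N)$, while the error is at least $N^{-0.81}/150$. So $\log^2N$ cannot be replaced by a function of smaller order in Corollary \ref{cor:an}(a).

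\section{Conclusions and future works}\label{sec:con}

We have shown that the reduction error of the HJB-POD method on a tree is governed by the logarithm of the first neglected singular value. For dynamics of class $C^{p-1,1}$ and any bound $\varsigma\ge MN$ on that value, its worst-case size is $\omega_p(\delta(\varsigma))$, up to constants. Since singular values scale like $M^{N/2}$, finite smoothness still requires an exponentially small relative tolerance in the worst case. For analytic dynamics and $M\le N$, a quasi-polynomial tolerance is sufficient, and it is in general necessary.

Several questions remain open. We have not treated empirical interpolation or implicit schemes, and our constants are not uniform under refinement of the spatial mesh. We also do not know whether the rank in Corollary \ref{cor:an}(b) can be lowered to a power of $N$.

\end{document}
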